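# Adversarial Attacks on Online Learning to Rank with More Targets than Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits $O(\log T)$ clicks can keep any $K$ items on the $K$-slot list of a UCB-type ranker for almost all of $T$ rounds. We ask how many items it can promote if they are allowed to take turns. For UCB, PBM-UCB and CascadeUCB, the answer is exactly $K+1$. We give an attack of cost $O(\log T)$ in which two targets divide one slot in any proportion, and we prove that giving $K+2$ items a constant share of the rounds costs $\Omega(T)$. Each further target can still be displayed about $T^{(\mu/\nu)^2}$ times, where $\mu$ is its click probability and $\nu$ is that of the $(K+1)$-th best target. One attack approaches all these exponents simultaneously, and none of them can be improved. Finally, we determine the per-round cost of every exposure profile up to instance-dependent constants, and exactly for UCB.

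## 1 Introduction

In online learning to rank (OLTR), a learner repeatedly displays $K$ out of $L$ items and improves its list from user clicks [2, 3]. Whoever can tamper with the clicks therefore has some control over which items are seen. Zuo et al. [1] showed that changing $O(\log T)$ clicks suffices to keep a chosen item on display in $T-o(T)$ rounds. They remarked that their attack can carry up to $K$ targets.

An attacker serving many sellers may have more targets than slots, and would then want to rotate them. Since any single list is cheap to enforce, one might expect a few lists in succession to be cheap too. This paper determines when that is true.

There are two obstacles. First, an item that has been displayed for a long time has too many samples to be suppressed cheaply. It must be displaced by a better item. Second, the attacker cannot edit the feedback of an item that is off the list. The better item must therefore be left in a state from which the learner's own exploration bonus brings it back at the right time. With binary feedback this is delicate, because a single click changes the return time by a constant factor.

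**Table 1: Summary of the results for UCB, PBM-UCB and CascadeUCB**$^\dagger$

| Number of targets | Displays that every target can be given at cost $O(\log T)$ | Cost of giving every target $\Omega(T)$ displays |
|---|---|---|
| at most $K$ [1] | $T-o(T)$ | $O(\log T)$ |
| $K+1$ | $T/2\pm o(T)$ | $O(\log T)$ |
| $K+J$, $J\ge2$ | $T^{(\nu_1/\nu_J)^2\pm\epsilon}$ | $\Theta(T)$ |

$^\dagger$ $\nu_j$: the $j$-th smallest click probability among the targets; $\epsilon$: any positive constant.

**Contributions.** To our knowledge, this is the first study of attacks with more targets than slots. Table 1 gives an overview, and the technical contributions are as follows.

1. We design a *relay attack*, which releases suppressed targets at chosen times without knowing the click probabilities (Theorem 1). An equidistribution argument shows that binary feedback suffices for accurate timing.
2. We show that the $(K+1)$-th largest index, which we call the *waterline*, grows no faster than $\sqrt{\log t}$ under any attack. This makes the exponents of the relay attack optimal (Theorem 2).
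3. We prove that the price of an exposure profile is comparable to its distance from the profiles that a relay produces (Theorem 3). For UCB, the exact price solves a weighted median problem with one exempted arm (Theorem 4).

Complete proofs are in the appendix.

**Related Work.** Jun et al. [4] and Liu and Shroff [5] introduced reward attacks that promote one arm of a stochastic bandit. Lower bounds for attacking UCB are of order $\sqrt{\log T}$ with unbounded rewards [6] and $\log T$ with bounded rewards [7]. Polynomial costs arise in offline attacks when the target's mean is near the lowest possible reward [8]. Attacks on OLTR were studied in [1, 9, 10]. The closest works are [1] and [10], both of which promote a fixed set of at most $K$ items.

Several of our ingredients have precedents. That a suppressed arm stays away for a time exponential in its sample count is used in [10, 11, 12]. The duration for which UCB stays locked on an arm under deterministic rewards is computed in [13]. From [1] we take three devices: rounding a running requirement to a binary click, passing a deleted cascade click down the list, and editing clicks at random. The waterline resembles the prevailing charge in Weber's proof of the Gittins index theorem [14].

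## 2 Preliminaries

The items have click probabilities $1>\mu_1>\dots>\mu_L>0$, with smallest gap $\Delta=\min_a(\mu_a-\mu_{a+1})$. In round $t$ the learner displays a list $(a_{1,t},\dots,a_{K,t})$, where $K<L$. Given the past and the list, independent bits $X_{k,t}\sim\mathrm{Ber}(\kappa_k\mu_{a_{k,t}})$ are drawn, where $1\ge\kappa_1\ge\dots\ge\kappa_K>0$ are known. We use the three settings of [1].

**Stochastic $L$-armed bandit.** Here $K=1$ and $\kappa_1=1$, and the feedback is $X_{1,t}$. This is a special case of the next setting.

**OLTR with position-based model (PBM) [2].** The feedback is $(X_{1,t},\dots,X_{K,t})$. The learner *observes* every position.

**OLTR with cascade model [3].** All $\kappa_k$ equal 1, and the feedback keeps only the first 1 among the bits. The learner *observes* the positions down to the click it receives, or all positions if it receives none.

**Learners.** At the start of round $t$, let $n_a$ be the number of observations of item $a$. Let $\tilde n_a$ be the sum of $\kappa_k$ over these observations, and $S_a$ the number of clicks received in them. Put $\hat\mu_a=S_a/\tilde n_a$. The learner displays, in decreasing order, the $K$ items with the largest indices

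$$U_a(t)=\frac{S_a+\sqrt{\alpha\, n_a\log t}}{\tilde n_a}.\tag{1}$$

Here $U_a=\infty$ if $n_a=0$, and ties are broken by any fixed rule. UCB, PBM-UCB and CascadeUCB all have this form. Our results hold for every $\alpha>0$.

Throughout, the instance is fixed and $T\to\infty$. Constants may depend on the instance and on fixed parameters. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3 Attacks at Logarithmic Cost

### 3.1 Threat Model

As in [1], the attacker sees the list and the true feedback $\boldsymbol r^0_t$, and gives the learner a vector $\boldsymbol r_t\in\{0,1\}^K$ in its place. In the cascade model, $\boldsymbol r_t$ may contain at most one click. The cost is $C(T)=\sum_{t\le T}\|\boldsymbol r_t-\boldsymbol r_t^0\|_1$, and $N_a(T)$ is the number of rounds up to $T$ in which $a$ is displayed. The attacker knows $T$ and the rule (1). Our lower bounds hold even if it also knows $\mu$.

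There are $K+J$ targets $b_1,\dots,b_{K+J}$. The first $J$ are the least attractive ones, in increasing order, and the other $K$ come in any order. We write $\nu_j=\mu_{b_j}$ and $A_j=\{b_j,\dots,b_{j+K-1}\}$.

### 3.2 The Relay Attack

The attack leads the learner through $A_1,\dots,A_{J+1}$. Around a time $\tau_j$, the waiting item $a=b_{K+j}$ displaces $b_j$. Let $\theta_j$ be a slight overestimate of $\nu_j$. The index of $a$ is at least $\theta_j$ at time $\tau_j$ exactly when $S_a$ is at least

$$g_j=\theta_j\tilde n_a-\sqrt{\alpha\, n_a\log\tau_j}.\tag{2}$$

Until shortly before $\tau_j$, the attacker gives $a$ a click only when this requirement forces it.

Let $\bar X_{k,t}=X_{k,t}$ in the PBM, and $\bar X_{k,t}=\max_{l\le k}X_{l,t}$ in the cascade model. In both cases $\bar X_{k,t}$ can be read from $\boldsymbol r^0_t$.

> **Algorithm 1: Relay attack**
>
> **Input:** the targets, the horizon $T$, and $s,\epsilon\in(0,1)$.
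>
> 1. Leave the first $t_0=\lceil\log\log T\rceil$ rounds untouched. Use the resulting empirical means $\hat\nu_j$ to identify $b_1,\dots,b_J$.
> 2. For $j\le J$, set
> $$\log\tau_j=(1-\epsilon)^{J-j}\Big(\frac{\hat\nu_j}{\hat\nu_J}\Big)^2\log(sT),\qquad \sigma_j=\lceil\tau_j^{1-\epsilon/2}\rceil,\qquad \tau_j^-=\big(1-(\log T)^{-1/4}\big)\tau_j.$$
> 3. At the start of round $\sigma_j$, set $\theta_j=\hat\mu_{b_j}+(\log T)^{-2}$.
> 4. In each round $t>t_0$, go down the list and report one bit for the item $a$ at each position $k$. In the cascade model, stop at the first reported 1.
>    - If $a\in A_1$, report $\bar X_{k,t}$.
>    - If $a$ is not a target, or if $a=b_{K+j}$ and $t<\sigma_j$, report 0.
>    - If $a=b_{K+j}$ and $t\ge\sigma_j$, compute $g_j$ with the current observation included in $n_a$ and $\tilde n_a$. If $S_a<g_j$, report 1. Otherwise report 0 when $t<\tau_j^-$, and $\bar X_{k,t}$ when $t\ge\tau_j^-$.

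The reported feedback is always valid. If some quantity is undefined, which has probability $o(1)$, the attacker stops editing.

**Remark 1.** Rounding leaves a slack $S_a-g_j\in[0,1)$, and a large slack makes $a$ return too early. Each early observation, however, produces a new slack. Once the slack is tiny, $a$ stays away until almost $\tau_j$. We prove that this happens within $O(\log T)$ observations on every instance, with no irrationality assumption on $\mu$.

### 3.3 Analysis

We begin with two facts that hold under every attack. Let $\rho=\kappa_K$ in the PBM and $\rho=(1-\mu_1)^K$ in the cascade model, and put $c_0=(4+2\sqrt\alpha)^2/\rho^2$.

**Lemma 1.** *Under any attack, w.h.p. the following holds for all $a$, $t\le T$ and $\eta\in(0,1]$. If $N_a(t-1)\ge c_0\eta^{-2}(C(t-1)+\log T)$, then in round $t$ we have $\tilde n_a\ge\rho N_a(t-1)/2$, and both $\hat\mu_a$ and $U_a(t)$ are within $\eta$ of $\mu_a$.*

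**Lemma 2.** *Let $W(t)$ be the $(K+1)$-th largest index in round $t$. Under any attack, $W(t)/\sqrt{\log t}$ is nonincreasing for $t>L$.*

The first theorem gives the guarantee of the relay attack.

**Theorem 1.** *Let $J\ge1$. With high probability, Algorithm 1 has cost $C(T)=O(\log T)$, and*

$$N_{b_J}(T)=sT+o(T),\qquad N_{b_{K+J}}(T)=(1-s)T+o(T),$$

$$N_{b_i}(T)=T-o(T)\quad(J<i<K+J),\qquad N_{b_j}(T)\ge T^{(\nu_j/\nu_J)^2-J\epsilon}\quad(j<J).$$

*For $J=0$, w.h.p. it displays $A_1$ in $T-O(\log T)$ rounds at cost $O(\log T)$.*

*Proof sketch.* The times $\tau_j$ are spaced so that $b_{K+j}$ has not been suppressed too deeply by round $\sigma_j$. After $O(\log T)$ further observations, it can appear only in the last position. The requirement after $n$ observations then has the form $\gamma+pn-\sqrt{\alpha n\log\tau_j}$. The curvature of the square root makes its fractional parts equidistribute, so the slack eventually falls to $O((\log T)^{-1/3})$. The item then stays away until $\tau_j^-$, and it is above $b_j$ from $\tau_j$ on.

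Each exponent in Theorem 1 is optimal.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $c$ such that, under any attack, w.h.p. the following holds with $h=c\,(C(T)+\log T)$. Suppose $K+1$ items are each displayed more than $h$ times, and let $\nu$ be the smallest of their click probabilities. Then every item $b$ satisfies*

$$N_b(T)\le\max\big\{h,\ T^{(\mu_b/\nu)^2+\epsilon}\big\}.$$

Taking $b$ to be the worst of $K+2$ items shows that they cannot all have linear exposure at cost $o(T)$. The exponents do not depend on $\alpha$, on the position bias, or on the click model.

## 4 Attacks with Arbitrary Exposure Profiles

**Threat Model.** The attacker now prescribes a *profile* $x\in[0,1]^L$ with $\sum_ax_a=K$. A sequence of attacks, one for each horizon, *realizes* $x$ if $N_a(T)/T\to x_a$ in probability for every $a$. The *price* $\Pi(x)$ is the infimum of $\limsup_T\mathbb E[C(T)]/T$ over such sequences. In this section the attacker may know $\mu$.

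A *relay profile* is one of the form

$$s\mathbf 1_{P\cup\{b\}}+(1-s)\mathbf 1_{P\cup\{a\}},\qquad s\in[0,1],$$

where $|P|=K-1$, $a,b\notin P$, and $b$ is less attractive than every item of $P\cup\{a\}$. Every 0/1 profile is of this form. By Theorem 1, relay profiles can be realized at cost $O(\log T)$. Let $d(x)$ be the $\ell_\infty$ distance from $x$ to the set of relay profiles.

**Attack with a Prescribed Schedule.** To rotate items freely, the attacker pays to hold them at a common level $w\in[\mu_L,\mu_1]$. A *schedule* is a sequence of $K$-sets $B_1,\dots,B_R$ with positive time fractions $\lambda_1,\dots,\lambda_R$ summing to 1. An item is *free* in phase $i$ if its click probability is at least $w$ and it belongs to all of $B_i,\dots,B_R$.

> **Algorithm 2: Scheduled attack**
>
> 1. In the first $\lfloor\sqrt T\rfloor$ rounds, set $q_a=w$ for every $a$.
> 2. Divide the remaining rounds into phases in proportions $\lambda_i$. In phase $i$, set $q_a=\mu_a$ for free items, $q_a=w$ for the other items of $B_i$, and $q_a=0$ for $a\notin B_i$.
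> 3. For the item $a$ at position $k$, convert $X_{k,t}$ into a $\mathrm{Ber}(\kappa_kq_a)$ bit that differs from it with probability $\kappa_k|q_a-\mu_a|$, independently across positions. Report these bits. In the cascade model, first simulate the bits hidden below the true click, and report only the first resulting 1.

**Analysis.** Let $\chi=\kappa_1$ in the PBM and $\chi=2$ in the cascade model.

**Lemma 3.** *Algorithm 2 realizes $\sum_i\lambda_i\mathbf 1_{B_i}$, and*

$$\mathbb E[C(T)]\le\chi T\sum_i\lambda_i\sum_{a\in B_i\text{ not free in phase }i}|\mu_a-w|+o(T).$$

**Theorem 3.** *For all three learners and every profile $x$,*

$$\frac{\Delta^2}{16c_0L}\,d(x)\ \le\ \Pi(x)\ \le\ 2KL\,d(x).$$

*Proof sketch.* Consider the first round in which all displayed items are well sampled, and let $b$ be the worst of them. By Lemma 2, the waterline never again rises much above $\mu_b$. From then on, a well-sampled item better than $b$ can never leave the list, so only $b$ can be replaced. For the upper bound, we schedule the part of $x$ that is not a relay first, with $w=\mu_b$.

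Thus every profile costs either $O(\log T)$ or $\Theta(T)$. With $K+1$ targets, the largest share that all of them can receive at sublinear cost is $1/2$, although the list has room to give each $K/(K+1)$. We also obtain the trade-off for intermediate budgets.

**Corollary 1.** *Let $J\ge2$ and $\beta\in(0,1]$. Consider the exponents $e$ for which some attack with $C(T)\le T^\beta$ displays every target at least $T^e$ times w.h.p. Their supremum is $\max\{\beta,(\nu_1/\nu_J)^2\}$.*

When positions are interchangeable and the shares are not too large, we can compute the price exactly. Both conditions always hold for stochastic bandits. Write $[z]_+=\max\{z,0\}$.

**Theorem 4.** *In the PBM with $\kappa_1=\dots=\kappa_K=\kappa$, suppose $x_a+x_b\le1$ for all $a\ne b$. Then*

$$\Pi(x)=\kappa\min_{w\in\mathbb R,\ |F|=K}\Big(\sum_{a\notin F}x_a|\mu_a-w|+\sum_{a\in F}x_a[w-\mu_a]_+\Big).\tag{3}$$

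*In particular, (3) gives the price of every profile against UCB.*

For example, let UCB face arms with means $0.8$, $0.6$ and $0.3$. At cost $O(\log T)$, the first two arms can share the horizon in any proportion while the third receives about $T^{1/4}$ pulls. Three equal shares cost $(0.1+o(1))T$.

## 5 Concluding Remarks

Against the three UCB-type rankers, taking turns buys exactly one additional target with linear exposure. Further targets are limited to explicit polynomial exposures. The number $K+1$ does not follow from low regret alone: a learner that soon commits to a list allows only $K$ targets, while one that restarts at doubling times can be given new targets in every epoch.

Our guarantees are asymptotic, and we report no experiments. Convergence may be slow, since the final switch is located only to within $T(\log T)^{-1/4}$ rounds. The exact value of $\Pi(x)$ beyond Theorem 4 remains open, as does the number of targets that Thompson sampling admits.

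# Appendix

## A Proofs

All estimates are for sufficiently large $T$.

### A.1 Auxiliary Lemmas

**Lemma 4.** *Fix $c>0$. Let $M_n$ be a martingale with $M_0=0$ and increments in $[-1,1]$. The probability that $|M_n|\le c\sqrt{n\log\max(n,u)}$ for all $n$ tends to 1 as $u\to\infty$, uniformly over such martingales.*

*Proof.* By the maximal Azuma–Hoeffding inequality, the bound fails for some $n\in[2^i,2^{i+1})$ with probability at most $2\max(2^i,u)^{-c^2/4}$. The sum over $i\ge0$ tends to 0. ∎

When we index a martingale by the displays or observations of an item, we extend it as a constant after the last one.

**Lemma 5.** *Whatever the feedback, every item is observed within the first $L$ rounds, and infinitely often if the learner runs forever.*

*Proof.* The first position is always observed, and it holds an unobserved item as long as one exists. This gives the first claim.

Since $\hat\mu_a\le1/\kappa_K$, the ratio $U_a(t)/\sqrt{\log t}$ tends to 0 if $a$ is observed infinitely often, and to a positive constant otherwise. If items of the second kind existed, they would eventually occupy the first position in every round, a contradiction. ∎

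**Lemma 6.** *Let $m$ be an integer with $m=\Theta(\ell)$ as $\ell\to\infty$, and let $f(n)=\gamma+pn-\sqrt{\alpha\ell n}$. Some integer $n\in[m,2m]$ satisfies $\lceil f(n)\rceil-f(n)=O(\ell^{-1/3})$, uniformly in $\gamma,p\in\mathbb R$.*

*Proof.* Van der Corput's estimate [15, Theorem 2.2] states that if a real $C^2$ function $\phi$ satisfies $0<\Lambda\le|\phi''|\le D\Lambda$ on an interval $I$, then

$$\Big|\sum_{n\in I}e^{2\pi i\phi(n)}\Big|=O\big(D|I|\Lambda^{1/2}+\Lambda^{-1/2}\big).$$

On $I=(m,2m]$ we have $f''(n)=\frac14\sqrt{\alpha\ell}\,n^{-3/2}=\Theta(1/m)$. Taking $\phi=hf$ bounds the sum by $O(\sqrt{hm})$ for every integer $h\ge1$.

By the Erdős–Turán inequality [16, Chapter 2, Theorem 2.5], for every integer $H\ge1$ the discrepancy modulo 1 of these $m$ values of $f$ is

$$O\Big(\frac1H+\sum_{h\le H}\frac1{hm}\Big|\sum_{n\in I}e^{2\pi ihf(n)}\Big|\Big)=O\Big(\frac1H+\sqrt{\frac Hm}\Big).$$

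For $H=\lceil m^{1/3}\rceil$ this is $O(m^{-1/3})$. Any interval $[1-\delta,1)$ longer than the discrepancy contains the fractional part of some $f(n)$. ∎

### A.2 Proof of Lemma 1

Let $S_a^\circ$ and $\tilde n_a^\circ$ be the counters computed from the true feedback on the same lists. A modified round costs at least 1. It changes that round's contribution to each of $\tilde n_a$ and $S_a-\mu_a\tilde n_a$ by at most 1.

Each display of $a$ adds to $S_a^\circ-\mu_a\tilde n_a^\circ$ an increment in $[-1,1]$ with conditional mean 0. It adds to $\tilde n_a^\circ$ an increment in $[0,1]$ with conditional mean at least $\rho$. Apply Lemma 4 with $u=T$ to both centered sums. Writing $N=N_a(t-1)$ and $C=C(t-1)$, we obtain w.h.p., for all $a$ and $t\le T$,

$$|S_a-\mu_a\tilde n_a|\le C+\sqrt{N\log T},\qquad \tilde n_a\ge\rho N-C-\sqrt{N\log T}.$$

Put $y=\sqrt{(C+\log T)/N}$. The hypothesis gives $y\le\eta\rho/(4+2\sqrt\alpha)\le\rho/4$. Hence $C+\sqrt{N\log T}\le2yN$ and $\tilde n_a\ge\rho N/2$. It follows that $|\hat\mu_a-\mu_a|\le4y/\rho$ and $0\le U_a(t)-\hat\mu_a\le2\sqrt\alpha\,y/\rho$. These two bounds sum to at most $\eta$. ∎

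### A.3 Proof of Lemma 2

By Lemma 5, all indices are finite for $t>L$. The $L-K$ items not displayed in round $t$ have indices at most $W(t)$, and their counters do not change. Since $S_a\ge0$, their indices in round $t+1$ are at most $W(t)\sqrt{\log(t+1)/\log t}$. So at most $K$ indices exceed this value. ∎

### A.4 Proof of Theorem 1

**The good event.** Let $S_a^X$ be the sum of the bits $X_{k,t}$ over the learner's observations of $a$. Whether position $k$ is observed depends only on the past and on $X_{1,t},\dots,X_{k-1,t}$. So $S_a^X-\mu_a\tilde n_a$, indexed by $n_a$, is a martingale. By Lemma 4, w.h.p., for all items and at all times,

$$|S_a^X-\mu_a\tilde n_a|\le\tfrac12\sqrt{\alpha n_a\log\max(n_a,t_0)}.\tag{4}$$

By Lemmas 4 and 5, the empirical means after $t_0$ rounds converge in probability to $\mu$. Hence the targets are ordered correctly w.h.p., and in probability

$$\frac{\log\tau_j}{\log T}\to(1-\epsilon)^{J-j}\Big(\frac{\nu_j}{\nu_J}\Big)^2>\Big(\frac{\nu_j}{\nu_J}\Big)^2-J\epsilon.\tag{5}$$

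Put $T_0=t_0$, $T_j=2\tau_j$ for $1\le j<J$, and, if $J\ge1$, $T_J=T$. By (5), w.h.p. $\log\tau_j=\Theta(\log T)$ for all $j$, and

$$\frac{\log T_i}{\nu_i^2}\le(1-\epsilon/2)\,\frac{\log\tau_j}{\nu_j^2}\qquad(1\le i<j\le J).\tag{6}$$

In particular, $T_{j-1}=o(\sigma_j)$. We work on the intersection of these events with that of Lemma 1. The rest of the argument is deterministic.

**Accounting.** An *edit* at an observed position is either a deletion, where $X_{k,t}=1$ is reported as 0, or an insertion, where $\bar X_{k,t}=0$ is reported as 1. A round without edits has $\boldsymbol r_t=\boldsymbol r_t^0$, and the cost is at most twice the number of edits.

Write $\xi=(\log T)^{-2}$. As long as the cost so far is $O(\log T)$, Lemma 1 gives two facts.

- **(F1)** An item with $O(\log T)$ observations has $O(\log T)$ displays.
- **(F2)** An item with $T^{\Omega(1)}$ displays has $T^{\Omega(1)}$ observations. Its empirical mean and its index are within $o(\xi)$ of its click probability.

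Items $a\in A_1$ receive no edits and satisfy $S_a\ge S_a^X$. By (4), they have $U_a(t)\ge\mu_a$ for $t>t_0$. Thus every item displayed after $t_0$ has index at least $\mu_L$.

Call an item *silenced* while the second rule of Step 4 of Algorithm 1 applies to it. A silenced item has $S_a\le t_0$, so whenever it is displayed,

$$\mu_L\kappa_Kn_a\le t_0+\sqrt{\alpha n_a\log T}.$$

It therefore has $O(\log T)$ observations and edits while silenced. Together with (F1), this proves the case $J=0$.

**Induction.** For $J\ge1$, we prove the following for $j=1,\dots,J$.

- **(H1)** For $i\le j$, $t>T_{i-1}$ and $a'\in A_i$, we have $U_{a'}(t)\ge\mu_{a'}$. Hence every item displayed after $T_{i-1}$ has index at least $\nu_i$.
- **(H2)** For $i<j$, item $b_i$ is displayed at least $\sigma_i/2$ times before round $\sigma_i$, and $b_{K+i}$ receives $O(\log T)$ edits over the whole horizon.

Both hold for $j=1$. Assume they hold for $j$. Write $a=b_{K+j}$, $\ell=\log\tau_j$, $\theta=\theta_j$ and $g=g_j$, and drop the subscript from the counters of $a$. By (1) and (2),

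$$\tilde n\,(U_a(t)-\theta)=(S-g)-\sqrt{\alpha n}\,\big(\sqrt\ell-\sqrt{\log t}\big).\tag{7}$$

*Step 1: the threshold is accurate.* Before round $\sigma_j$, the cost is $O(\log T)$, by (H2) and the bound for silenced items. Consider the rounds $T_{j-1}<t<\sigma_j$. By (F2), each $b_i$ with $i<j$ has index below $\nu_j$, so by (H1) it is not displayed. All other items outside $A_j$ are silenced.

By (F1), the displayed set is therefore $A_j$ in all but $O(\log T)$ of these rounds. So $b_j$ has at least $\sigma_j/2$ displays before $\sigma_j$, and (F2) gives

$$\nu_j+\xi/2\le\theta\le\nu_j+2\xi.\tag{8}$$

*Step 2: $S\ge g$ from round $\sigma_j$ on.* Let $t$ be the last round before $\sigma_j$ in which $a$ was observed. If $t\le t_0$, then $\tilde n\le t_0$ at the start of round $\sigma_j$. Otherwise $t\in(T_{i-1},T_i]$ for some $i\le j$, and $U_a(t)\ge\nu_i$ by (H1). Moreover,

$$\frac{\log t}{\nu_i^2}\le\frac{(1-\epsilon/2)\,\ell}{\nu_j^2}.$$

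This follows from (6) if $i<j$, and from $t<\sigma_j$ if $i=j$. In all cases, the counters at the start of round $\sigma_j$ satisfy

$$\tilde n\le1+\frac{t_0}{\mu_L}+\frac{\sqrt{(1-\epsilon/2)\,\alpha n\ell}}{\nu_j}.$$

Using (8), $n\ge1$ and $t_0=o(\sqrt\ell)$, we get

$$g\le1+\frac{t_0}{\mu_L}-\Big(1-\frac\theta{\nu_j}\sqrt{1-\epsilon/2}\Big)\sqrt{\alpha n\ell}<0\le S.$$

Each later observation increases $g$ by at most $\theta<1$, so the forced clicks preserve $S\ge g$. By (7),

$$U_a(t)\ge\theta\qquad\text{for all }t\ge\tau_j.\tag{9}$$

*Step 3: $a$ has $O(\log T)$ observations before $\tau_j^-$.* Put $p=\theta\kappa_K$. Choose an integer $m_0=\Theta(\log T)$ that is at least $\alpha\ell/p^2$ and at least the value of $n$ at the start of round $\sigma_j$. Put $m=m_0+\lceil2m_0/p\rceil$. Suppose, for a contradiction, that $a$ has more than $2m$ observations before $\tau_j^-$.

At $n=m_0$ we have $g\ge pm_0-\sqrt{\alpha\ell m_0}\ge0$, so the slack $S-g$ lies in $[0,m_0]$. Each further observation increases $g$ by at least $p-\frac12\sqrt{\alpha\ell/m_0}\ge p/2$. Before $\tau_j^-$, a reported 0 thus lowers the slack by at least $p/2$, while a reported 1 is forced and leaves the slack below 1. Consequently

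$$S=\lceil g\rceil\qquad\text{for }m\le n\le2m.$$

For these $n$ and for $t<\tau_j^-$, (7) gives $U_a(t)\le\theta+1/\tilde n<\nu_j+\Delta$. By (H1), all $K-1$ items of $A_j\setminus\{b_j\}$ have larger indices. So $a$ can appear only in position $K$, and each observation adds exactly $\kappa_K$ to $\tilde n$. Hence $g=\gamma+pn-\sqrt{\alpha\ell n}$ on $[m,2m]$, for some $\gamma$ not depending on $n$.

By Lemma 6, some $n\in[m,2m]$ has slack $O(\ell^{-1/3})$. For $t<\tau_j^-$ we also have

$$\sqrt\ell-\sqrt{\log t}\ge\frac{\ell-\log t}{2\sqrt\ell}\ge\frac{(\log T)^{-1/4}}{2\sqrt\ell}.$$

At this value of $n$, (7) and (8) give

$$\tilde n\,(U_a(t)-\nu_j)\le4m\xi+O(\ell^{-1/3})-\tfrac12\sqrt{\alpha m/\ell}\,(\log T)^{-1/4}<0.$$

By (H1), $a$ is not displayed again before $\tau_j^-$. This is the required contradiction.

*Step 4: $a$ receives $O(\log T)$ edits.* Deletions occur only before $\tau_j^-$, so there are at most $2m$ of them. Let $I$ be the total number of insertions on $a$. Immediately after the last one,

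$$S^X-2m+I\le S<g+1\le\theta\tilde n+1.$$

Since $\mu_a-\theta\ge\Delta/2$, (4) yields

$$I\le1+2m+\sup_{n\ge0}\Big(\tfrac12\sqrt{\alpha n\log T}-\tfrac12\Delta\kappa_Kn\Big)=O(\log T).$$

The targets $b_{K+i}$ with $i>j$ remain silenced through $T_j$. So the cost through $T_j$ is $O(\log T)$, and (F1) and (F2) apply until then.

*Step 5: the switch.* By (F2), the items $b_i$ with $i<j$ stay off the list throughout $(T_{j-1},T_j]$. By Step 3 and (F1), the displayed set is $A_j$ in all but $O(\log T)$ rounds of $(T_{j-1},\tau_j^-)$.

In $[\tau_j,T_j]$, every item of $A_{j+1}$ has index at least $\theta$, by (H1) and (9). The index of $b_j$ is $\nu_j+o(\xi)<\theta$. So the displayed set is $A_{j+1}$ in all but $O(\log T)$ of these rounds.

If $j<J$, then (F2) shows that $a$ has $T^{\Omega(1)}$ observations by time $T_j=2\tau_j$. For every $t>T_j$, (4) then gives

$$\tilde n\,(U_a(t)-\mu_a)\ge\tfrac12\sqrt{\alpha n\log t}-2m\ge0.$$

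This proves (H1) for $j+1$, and Steps 1 and 4 prove (H2).

**Conclusion.** Step 4 with $j=J$ gives $C(T)=O(\log T)$. Step 5 gives $N_{b_j}(T)\ge(1-o(1))\tau_j$, which with (5) yields the polynomial bounds. Finally, $T_{J-1}=o(T)$, $\tau_J=sT$ and $\tau_J-\tau_J^-=o(T)$. So Step 5 with $j=J$ gives the three linear exposures. ∎

### A.5 Proof of Theorem 2

Choose $\eta\in(0,\mu_L)$ so small that

$$\Big(\frac{\mu_b+\eta}{\mu_a-\eta}\Big)^2\le\Big(\frac{\mu_b}{\mu_a}\Big)^2+\epsilon\qquad\text{for all }a,b.$$

Let $c=c_0\eta^{-2}+L$, and work on the event of Lemma 1. In round $T$, the $K+1$ given items have indices at least $\nu-\eta$. Thus $W(T)\ge\nu-\eta$.

Suppose $N_b(T)>h$, and let $t\ge N_b(T)>L$ be the last round in which $b$ is displayed. Then $W(t)\le U_b(t)\le\mu_b+\eta$. Lemma 2 gives

$$\frac{\nu-\eta}{\sqrt{\log T}}\le\frac{\mu_b+\eta}{\sqrt{\log t}}.$$

Hence $N_b(T)\le t\le T^{(\mu_b/\nu)^2+\epsilon}$. ∎

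### A.6 Proof of Lemma 3

Let $M_a$ be $S_a$ minus the sum of $\kappa_kq_a$ over the observations of $a$. It is a martingale in $n_a$. In the initial segment, the learner faces a fixed instance with all click probabilities equal to $w$. By Lemma 5, the value of $\min_an_a$ at the end of this segment tends to infinity in probability.

Fix $0<\eta<w/(3R+1)$. By Lemma 4, w.h.p. we have $|M_a|\le\eta\tilde n_a$ and $\tilde n_a\ge1/\eta$ for all $a$, from the end of the initial segment on. In particular, all indices are at least $w-\eta$ when phase 1 starts.

**Indices stay near or above $w$.** Suppose all indices are at least $f\in[3\eta,w]$ at the start of phase $i$. For $a\in B_i$ we have $q_a\ge f$. So at any time in the phase, the numerator of (1) has grown by at least $f$ times the growth of $\tilde n_a$, minus $2\eta\tilde n_a$. The index of $a$ therefore stays at least $f-2\eta$. Consequently every displayed item has index at least $f-2\eta$.

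For $a\notin B_i$, the index does not decrease without an observation. Immediately after an observation, it is at least

$$(f-2\eta)\frac{\tilde n_a}{\tilde n_a+1}\ge f-3\eta.$$

By induction over the phases, all indices stay at least $w-(3R+1)\eta$, including after the last round.

**Unscheduled items are rare.** An item $a\notin B_i$ has not been free in any earlier phase, so it has always had $q_a\le w$. Let $\tilde n'$ and $\tilde n''$ be the values of $\tilde n_a$ at the start and the end of phase $i$. The item receives no clicks in this phase, so $S_a\le w\tilde n'+\eta T$ throughout. The lower bound on its index gives

$$\big(w-(3R+1)\eta\big)\tilde n''\le w\tilde n'+\eta T+\sqrt{\alpha T\log(T+1)}.$$

Thus $w(\tilde n''-\tilde n')\le(3R+2)\eta T+o(T)$ w.h.p. The algorithm does not depend on $\eta$, so the expected number of observations of $a$ in phase $i$ is $o(T)$.

Since every $q_{a'}$ is at most $\mu_1$, each display is observed with conditional probability at least $\rho$. So the expected number of displays of $a$ in phase $i$ is also $o(T)$. This shows that the profile is realized.

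A round of phase $i$ that displays $B_i$ has expected cost at most $\chi\sum_{a\in B_i}|q_a-\mu_a|$. The other rounds number $o(T)$ in expectation and cost at most $2K$ each. ∎

### A.7 Proof of Theorem 3

**Lower bound.** Work on the event of Lemma 1, and put

$$h=\big\lceil16c_0\Delta^{-2}(C(T)+\log T)+T/\log T\big\rceil.$$

Call $a$ *settled* in round $t$ if $N_a(t-1)\ge h$. A settled item stays settled, and it satisfies $|U_a(t)-\mu_a|\le\Delta/4$. Call a round *regular* if all displayed items are settled. At most $Lh$ rounds are irregular.

Let $\hat x=(N_a(T)/T)_a$. We claim that $d(\hat x)\le Lh/T$. If there is no regular round, then $Lh\ge T$ and the claim is trivial. Otherwise, let $t_1>h$ be the first regular round, let $b$ be the least attractive item displayed in it, and let $P$ be the set of the other $K-1$ displayed items. For $t_1\le t\le T$, Lemma 2 gives

$$W(t)\le\Big(\mu_b+\frac\Delta4\Big)\sqrt{\frac{\log T}{\log(T/\log T)}}<\mu_b+\frac{3\Delta}4.$$

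So from $t_1$ on, every settled item more attractive than $b$ is displayed in every round. This includes all of $P$.

Suppose that in a later regular round the remaining slot holds an item $a\ne b$. Then $U_a(t)\ge U_b(t)$, and since both items are settled, $\mu_a>\mu_b$. Hence $P\cup\{a\}$ is displayed in all subsequent rounds.

Regular rounds therefore display only $P\cup\{b\}$ and at most one such set $P\cup\{a\}$. Replacing the lists of the irregular rounds by $P\cup\{b\}$ produces a relay profile, which proves the claim. Rearranging, w.h.p.

$$\frac{C(T)}T\ge\frac{\Delta^2}{16c_0L}\,d(\hat x)-o(1).$$

If the attack realizes $x$, then $d(\hat x)\to d(x)$ in probability, and the lower bound follows.

**Upper bound.** Let $P,a,b$ describe a relay profile nearest to $x$. The vertices of the polytope of profiles are the indicators of $K$-sets, so $x$ is a convex combination of them. Any $K$-set other than $P\cup\{a\}$ and $P\cup\{b\}$ either omits an item of $P$ or includes an item outside $P\cup\{a,b\}$. The total weight of these other sets is thus at most

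$$\sum_{a'\in P}(1-x_{a'})+\sum_{a'\notin P\cup\{a,b\}}x_{a'}\le L\,d(x).$$

Run Algorithm 2 with $w=\mu_b$. Schedule the other sets first, then $P\cup\{b\}$, then $P\cup\{a\}$, omitting sets of weight zero. In the phases for $P\cup\{b\}$ and $P\cup\{a\}$, each scheduled item is free or has click probability $w$. Every other phase contributes at most $2K\lambda_iT$ to the bound of Lemma 3. ∎

### A.8 Proof of Corollary 1

Theorem 1, with the attack stopped if its budget runs out, gives every exponent below $(\nu_1/\nu_J)^2$. Alternatively, run Algorithm 2 with horizon $\lfloor T^\beta/(2K)\rfloor$ and a schedule covering all targets, and then stop editing. This costs at most $T^\beta$ and w.h.p. gives each target $\Omega(T^\beta)$ displays.

Conversely, apply Theorem 2, where now $h=O(T^\beta)$. Either one of the $K+1$ best targets has at most $h$ displays, or $N_{b_1}(T)\le\max\{h,T^{(\nu_1/\nu_J)^2+\epsilon}\}$. Since $\epsilon$ is arbitrary, the result follows. ∎

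### A.9 Proof of Theorem 4

**Lower bound.** Consider an attack that realizes $x$. Let $w=W(T)$, and let $F$ be the set displayed in round $T$. Error terms below are meant in probability.

Fix $a$ with $x_a>0$. Let $\bar\mu_a\le1/\kappa$ be its final empirical mean, and let $t_a$ be the last round in which it is displayed. Since $t_a\ge N_a(T)=x_aT+o(T)$, both $U_a(t_a)$ and $U_a(T)$ equal $\bar\mu_a+o(1)$. By Lemma 2,

$$w\le(1+o(1))W(t_a)\le(1+o(1))U_a(t_a)=\bar\mu_a+o(1).$$

If $a\notin F$, then also $U_a(T)\le w$, so $\bar\mu_a=w+o(1)$.

By Lemma 4, item $a$ has $\kappa\mu_ax_aT+o(T)$ true clicks. It has $\kappa\bar\mu_ax_aT+o(T)$ reported clicks. So at least $\kappa x_a|\bar\mu_a-\mu_a|T-o(T)$ of its bits were changed. Up to $o(1)$, the factor $|\bar\mu_a-\mu_a|$ is at least $|w-\mu_a|$ for $a\notin F$, and at least $[w-\mu_a]_+$ for $a\in F$. Summing over $a$ gives the lower bound in (3).

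**Upper bound.** Let $w$ and $F=\{f_1,\dots,f_K\}$ attain the minimum. Clipping $w$ to $[\mu_L,\mu_1]$ increases no term, so we may assume it lies in this interval.

We build a schedule on the time interval $[0,1]$ by McNaughton's wrap-around rule [17]. Put $u_k=1-x_{f_k}$, and assign slot $k$ to $f_k$ during $[u_k,1]$. Lay the other items end to end, with lengths $x_a$, along the remaining intervals $[0,u_1),\dots,[0,u_K)$. The total lengths agree.

By hypothesis, $x_a\le u_k$ for all $a\notin F$ and all $k$, so each item is split at most once. A split item occupies $[u_k-v,u_k)$ in slot $k$ and $[0,x_a-v)$ in slot $k+1$, for some $v$. These time intervals are disjoint, so every time has $K$ distinct items.

This gives a finite schedule with profile $x$. Items of $F$ with $\mu_a\ge w$ are free whenever they are scheduled. Lemma 3 with $\chi=\kappa$ now gives the upper bound in (3). ∎
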